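# The price of learning the noise weight: An approximation barrier for Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how well the noise weight and the regularizer of a Tikhonov functional can be learned from paired data in finite-dimensional linear inverse problems. If signal and noise are uncorrelated, the two inverse covariance matrices are known to be optimal. Banert, Brauer, Lorenz and Tondji showed that omitting the weight can cost performance, and they asked what happens when the noise is correlated with the signal. We consider centered noise whose largest canonical correlation with the signal is at most $\rho<1$. The inverse covariances then stay within a factor $(1-\rho^2)^{-1}$ of the optimal mean squared error. Our main result is a lower bound of the same form. There is an absolute constant $c>0$ such that, for every fixed $\rho\in(0,1)$, achieving the factor $(1-\rho^2)^{-c}$ is NP-hard. This holds already for denoising, and even if indefinite quadratic regularizers are allowed. Unless P = NP, the best worst-case guarantee available in polynomial time is therefore $(1-\rho^2)^{-\Theta(1)}$, whereas learning without the weight is a convex problem. The proof shows that the Frobenius distance from a matrix to the matrices with real eigenvalues is NP-hard to approximate, even up to a small fixed fraction of the norm of the matrix.

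## 1 Introduction

We consider supervised learning of variational methods for a linear inverse problem $y=Ax^\dagger+\varepsilon$. Given pairs $(x^\dagger,y)$, one looks for a noise weight $\Omega$, a regularizer $R$ and an offset $x_0$ that solve

$$
\begin{aligned}
\operatorname*{minimize}_{\Omega,R,x_0}\quad&\mathbb E\,\|\hat x(y)-x^\dagger\|^2\\
\text{s.t.}\quad&\hat x(y)=\operatorname*{argmin}_x\ \tfrac12\|Ax-y\|_\Omega^2+\tfrac12\|R(x-x_0)\|^2 .
\end{aligned}\tag{1}
$$

Banert, Brauer, Lorenz and Tondji [4] showed that fixing $\Omega=I$ can lead to a performance gap, and they recommend learning the weight. In their setting this is easy, since (1) is solved by

$$
\Omega=\Sigma_\varepsilon^{-1},\qquad R^TR=\Sigma_{x^\dagger}^{-1},\qquad x_0=\mathbb E\,x^\dagger. \tag{2}
$$

The optimality of (2) requires signal and noise to be uncorrelated. This typically fails for quantization noise, for errors in the forward operator, and for the empirical distribution of a finite training set. Relaxing the assumption is proposed as future work in the conclusion of [4].

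We determine how far the result can be extended, up to a constant in the exponent. Let the correlation between signal and noise be at most $\rho\in(0,1)$, in the sense of Section 2.

- Formula (2) loses at most the factor $(1-\rho^2)^{-1}$ (Theorem 4.1).
- Unless P = NP, no polynomial-time algorithm for (1) guarantees the factor $(1-\rho^2)^{-c}$, where $c>0$ is an absolute constant (Theorem 6.1).

The second statement is the main result. Its factor does not depend on the dimension, and it applies to arbitrarily weak correlation.

### 1.1 State of the art

Alberti et al. [2] found the optimal Tikhonov regularizer for a known noise covariance. Banert et al. [4] treat the weight as a further unknown and compare Tikhonov, quadratic and Lavrentiev regularization with and without it. The theory in both works assumes that the noise is uncorrelated with the signal. The loss caused by an incorrect covariance is a classical subject, and our upper bound is a Kantorovich-type estimate in the spirit of Cleveland [6]. Bilevel programs are hard in general [5], but this does not settle the specific problem (1).

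We will see that (1) contains a matrix nearness problem with a constraint on the eigenvalues. Noferini and Poloni [15] give a local method for such problems, including the nearest matrix with real eigenvalues; see also their survey [16]. The closest hardness results we know come from control theory. Pole placement by static output feedback is NP-hard [8], and recently the same was shown for stabilization [1, 12]. These results concern exact feasibility. For a bound at fixed $\rho$ we need a gap that is a *constant fraction of the Frobenius norm of the input*. We are not aware of an earlier hardness result of this kind for an eigenvalue constraint.

Our reduction starts from Feige's form of the PCP theorem [7]. It borrows the construction of quantum expanders from Cayley graphs [9], the use of four-wise independence to control a quadratic form [3], and an eigenvalue estimate of Kahan [11].

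Section 2 fixes the setting. Section 3 describes the maps that weighted methods can represent, and Section 4 proves the upper bound. Section 5 treats the matrix nearness problem, from which Section 6 derives the main theorem. Sections 7 and 8 discuss the results and what remains open.

### 1.2 Notation

All matrices are real, except for complex shifts in Lemma 5.2. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Omega^2=\langle v,\Omega v\rangle$. The set of complex eigenvalues of $X$ is $\operatorname{spec}X$. Direct sums and Kronecker products are denoted by $\oplus$ and $\otimes$, and $\mathbf 1$ is the vector of ones.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For $g\ge2$, the symbol $g^{O(1)}$ stands for a quantity bounded by $g^C$ with an absolute constant $C$.

## 2 Problem setup

Let $A\in\mathbb R^{m\times n}$ be injective. The signal $x^\dagger$ has mean $\mu$, the noise $\varepsilon=y-Ax^\dagger$ has mean zero, and the covariances $\Sigma_{x^\dagger}$ and $\Sigma_\varepsilon$ are invertible. We assume that their largest canonical correlation satisfies

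$$
\big\|\Sigma_{x^\dagger}^{-1/2}\operatorname{Cov}(x^\dagger,\varepsilon)\,\Sigma_\varepsilon^{-1/2}\big\|\le\rho<1. \tag{3}
$$

The three weighted methods of [4] have the form

$$
\hat x(y)=Wy+b,\qquad W=(A^T\Omega A+M)^{-1}A^T\Omega,\qquad b=(I-WA)x_0, \tag{4}
$$

with $\Omega\succcurlyeq0$. They differ in the admissible matrices $M$.

**Lavrentiev regularization:** $M$ is any matrix for which the inverse exists.

**Quadratic regularization:** $M$ is symmetric and $A^T\Omega A+M\succ0$. Then (4) is the unique minimizer of $\frac12\|Ax-y\|_\Omega^2+\frac12\langle x-x_0,M(x-x_0)\rangle$.

**Tikhonov regularization:** In addition, $M=R^TR\succcurlyeq0$.

The risk of an affine map is $\mathcal R(W,b)=\mathbb E\|Wy+b-x^\dagger\|^2$. Its infima over all affine maps and over the three classes satisfy

$$
\mathcal R_{\rm Aff}\le\mathcal R_{{\rm Lav}(\Omega)}\le\mathcal R_{{\rm Quad}(\Omega)}\le\mathcal R_{{\rm Tikh}(\Omega)}.
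$$

For computational statements, a *$\rho$-instance* consists of a rational matrix $A$ and a finite list of rational pairs $(x_i^\dagger,y_i)$ whose uniform distribution satisfies the assumptions above. A learning algorithm returns rational parameters $(\Omega,M,x_0)$. Their risk can be evaluated exactly in polynomial time.

## 3 The maps that can be learned with a noise weight

By (3), the covariance $\Sigma_y$ is invertible. Put $W^*=\operatorname{Cov}(x^\dagger,y)\Sigma_y^{-1}$. We start from the usual decomposition of the risk.

**Lemma 3.1.** *For all $W$ and $b$,*

$$
\mathcal R(W,b)=\mathcal R_{\rm Aff}+\|(W-W^*)\Sigma_y^{1/2}\|_F^2+\|(WA-I)\mu+b\|^2 .
$$

*Proof.* The residual $e=x^\dagger-\mu-W^*(y-A\mu)$ is centered and uncorrelated with $y$. The three terms in

$$
Wy+b-x^\dagger=-e+(W-W^*)(y-A\mu)+\big((WA-I)\mu+b\big)
$$

are therefore orthogonal in $L^2$. The last two can be made to vanish, so $\mathbb E\|e\|^2=\mathcal R_{\rm Aff}$. ∎

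Hence $x_0=\mu$ is always optimal, and learning amounts to projecting $W^*$ onto the set of representable matrices. The description of this set rests on the classical characterization of products of two positive definite matrices [18].

**Theorem 3.2 (Representable maps).** *The closure of the set of matrices $W$ in (4) is*

1. *$\mathbb R^{n\times m}$ for Lavrentiev regularization,*
2. *$\{W:\operatorname{spec}(WA)\subset[0,\infty)\}$ for quadratic regularization,*
3. *$\{W:\operatorname{spec}(WA)\subset[0,1]\}$ for Tikhonov regularization.*

*Proof.* The three sets are closed. With $G=A^T\Omega A$ we have $WA=(G+M)^{-1}G$. In the quadratic case this matrix is similar to $(G+M)^{-1/2}G(G+M)^{-1/2}\succcurlyeq0$, which is also $\preccurlyeq I$ if $M\succcurlyeq0$. This gives one inclusion.

Conversely, let $W$ be given and assume first that $X=WA$ is invertible. Then $L=X^{-1}W$ satisfies $LA=I$. For any $G\succ0$ set

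$$
\Omega=L^TGL+(I-AL)^T(I-AL)\succ0,\qquad M=GX^{-1}-G .
$$

We get $A^T\Omega=GL$ and $A^T\Omega A+M=GX^{-1}$, so (4) returns $W$.

If $X=P^{-1}\operatorname{diag}(\lambda_i)P$ with all $\lambda_i>0$, choose $G=P^TP$. Then $M=P^T\operatorname{diag}(\lambda_i^{-1}-1)P$ is admissible for quadratic regularization. It is admissible for Tikhonov regularization if all $\lambda_i\le1$.

A general $X$ is a limit of matrices $X'$ of the required type. In cases 2 and 3, this follows by perturbing the diagonal of its triangular Schur form. The matrices $W'=W+(X'-X)(A^TA)^{-1}A^T$ satisfy $W'A=X'$ and converge to $W$. ∎

**Remark 3.3.** The identity $\mathcal R_{{\rm Lav}(\Omega)}=\mathcal R_{\rm Aff}$ from [4] thus survives correlation. The identity $\mathcal R_{{\rm Tikh}(\Omega)}=\mathcal R_{\rm Aff}$ holds if and only if $\operatorname{spec}(W^*A)\subset[0,1]$.

## 4 Learning without the cross covariance

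The simplest algorithm ignores the correlation and returns (2).

**Theorem 4.1 (Guarantee for the inverse covariances).** *Under (3), the parameters (2) have risk at most*

$$
\frac{\mathcal R_{\rm Aff}}{1-\rho^2}\le\frac{\mathcal R_{{\rm Tikh}(\Omega)}}{1-\rho^2}.
$$

*Proof.* Let $\Gamma$ be the joint covariance of $(x^\dagger,\varepsilon)$ and let $\Gamma_0=\Sigma_{x^\dagger}\oplus\Sigma_\varepsilon$. Condition (3) gives

$$
(1-\rho)\Gamma_0\preccurlyeq\Gamma\preccurlyeq(1+\rho)\Gamma_0 .
$$

Write $\langle E,E'\rangle_\Gamma=\operatorname{tr}(E\Gamma E'^T)$ and $E_W=[\,WA-I,\ W\,]\ne0$. With the optimal offset, the risk of $W$ is $\|E_W\|_\Gamma^2$.

The matrix $W_0$ belonging to (2) is the optimal affine one in the uncorrelated case [4, Theorem 4.1], so it minimizes $\|E_W\|_{\Gamma_0}$. Hence $E_{W_0}$ and $E_{W^*}-E_{W_0}$ are $\Gamma_0$-orthogonal. We may assume $W^*\ne W_0$ and normalize both in the $\Gamma_0$-norm. Their Gram matrix $(a_{ij})$ with respect to $\Gamma$ then has eigenvalues $\lambda_1,\lambda_2\in[1-\rho,1+\rho]$. Consequently,

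$$
\frac{\|E_{W^*}\|_\Gamma^2}{\|E_{W_0}\|_\Gamma^2}
\ge\min_t\frac{a_{11}+2a_{12}t+a_{22}t^2}{a_{11}}
=\frac{\lambda_1\lambda_2}{a_{11}a_{22}}
\ge\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}\ge1-\rho^2 .\qquad∎
$$

**Remark 4.2.** Relative to $\mathcal R_{\rm Aff}$, no choice of Tikhonov or quadratic parameters has a better guarantee. Take $A=1$, $\Sigma_\varepsilon=1$, $\Sigma_{x^\dagger}=s^2$ and $\operatorname{Cov}(x^\dagger,\varepsilon)=-\rho s$ with $0<s<\rho$. Then $W^*<0$, so $\mathcal R_{{\rm Quad}(\Omega)}=s^2$. On the other hand, $\mathcal R_{\rm Aff}=s^2(1-\rho^2)/(1-2\rho s+s^2)$. The ratio tends to $(1-\rho^2)^{-1}$ as $s\to0$.

This leaves the question of whether an efficient algorithm can come close to $\mathcal R_{{\rm Tikh}(\Omega)}$ itself.

## 5 The distance to matrices with real eigenvalues

We will encode an assignment of a Boolean formula in a perturbation of a fixed matrix. The constraints are checked by the blocks

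$$
K(t)=\begin{pmatrix}t&2\\-2&-t\end{pmatrix},\qquad K(t)^2=(t^2-4)I,
$$

whose eigenvalues are real exactly when $|t|\ge2$.

There are two obstacles to a gap that is independent of the dimension. First, a perturbation is an arbitrary matrix, and we have to extract a single assignment from it with a bounded number of matrix-valued tests. Second, eigenvalues are unstable under perturbations of small relative Frobenius norm. For example, deleting one entry makes a cyclic shift nilpotent. The next two subsections deal with these obstacles.

### 5.1 Extracting an assignment

**Lemma 5.1 (Diagonal compressions).** *Given integers $\nu\ge1$ and $k\ge2$, one can compute, in time polynomial in $\nu$ and $k$, an even integer $d$, an integer $q$ with $k\le q\le k^{O(1)}$, and $q^4$ integer matrices $V_\sigma$ of size $qN\times N$, where $N=\nu d$, with the following properties. Write $D(\xi)=\operatorname{diag}(\xi)\otimes I_d$ for $\xi\in\mathbb R^\nu$.*

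1. *For all $\xi$ and $\sigma$ we have $V_\sigma^T(I_q\otimes D(\xi))V_\sigma=qD(\xi)$. In particular, $\|V_\sigma\|^2=q$.*
2. *For every $Z\in\mathbb R^{qN\times qN}$ there is $\xi\in\mathbb R^\nu$ such that, for uniformly distributed $\sigma$,*

$$
\|D(\xi)\|_F^2\le q\|Z\|_F^2,\qquad
\mathbb E_\sigma\|V_\sigma^TZV_\sigma-D(\xi)\|_F^2\le\frac{7q}{k}\|Z\|_F^2 .
$$

*Proof.* *Step 1: Two known constructions.* By the prime number theorem for arithmetic progressions, there is a prime $p\equiv3\pmod4$ with $\max(\nu,k)\le p\lesssim\max(\nu,k)$. Put $d=p+1$. Paley's Hadamard matrix of order $d$ [17] provides vectors $\chi_1,\dots,\chi_\nu\in\{\pm1\}^d$ that are orthogonal to each other and to $\mathbf 1$.

By Selberg's theorem, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with the generators

$$
\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}
$$

have a spectral gap that is uniform in $p$ [13, Section 4.4]. Add four copies of the identity to these four generators. In every orthogonal representation, the average over this list of eight elements is then within $\lambda$, in operator norm, of the projection onto the invariant vectors. Here $\lambda\in[\frac12,1)$ is an absolute constant, which we take to be rational.

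Let $\ell$ be the least integer with $\lambda^\ell\le1/k$. The group acts doubly transitively on the $d$ points of the projective line. Let $P$ be the permutation matrix of a uniformly random word of length $\ell$ in the eight elements. Then the map $\Theta\mapsto\mathbb E\,P^T\Theta P$ on $(\mathbb R^{d\times d},\|\cdot\|_F)$ is within $1/k$ of the orthogonal projection $\Pi$ onto $\operatorname{span}\{I,\mathbf 1\mathbf 1^T\}$.

*Step 2: An approximate projection.* Let $\Delta=\bigoplus_u\operatorname{diag}(\chi_u)$. Consider the list of all matrices

$$
U=\pm(I_\nu\otimes P)\,\Delta\,(I_\nu\otimes P'),
$$

where $P$ and $P'$ run through the words of length $\ell$. The list has $q=2\cdot64^\ell$ entries, and $k\le q\le k^{O(1)}$. Each $U$ is a signed permutation matrix that commutes with every $D(\xi)$.

For $\Theta\in\mathbb R^{N\times N}$ with $d\times d$ blocks $\Theta_{uv}$, put $\Phi(\Theta)=\mathbb E\,U^T\Theta U$. We claim that

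$$
\|\Phi(\Theta)-D(\xi)\|_F\le\tfrac3k\|\Theta\|_F,\qquad\text{where }\xi_u=\tfrac1d\operatorname{tr}\Theta_{uu}. \tag{5}
$$

Replacing both averages over words by $\Pi$ changes $\Phi(\Theta)$ by at most $\frac2k\|\Theta\|_F$. Write $\Pi\Theta_{uv}=aI+b(\mathbf 1\mathbf 1^T-I)$, where $a=\frac1d\operatorname{tr}\Theta_{uv}$. Conjugation by $\Delta$ turns this block into

$$
(a-b)\operatorname{diag}(\chi_u)\operatorname{diag}(\chi_v)+b\,\chi_u\chi_v^T .
$$

For $u\ne v$, this matrix has zero trace and zero sum of entries, so $\Pi$ annihilates it. For $u=v$, its image under $\Pi$ is $aI-\frac bp(\mathbf 1\mathbf 1^T-I)$, which is within $\frac1p\|\Theta_{uu}\|_F$ of $\xi_uI$. This proves (5).

*Step 3: Sampling.* Since $q$ is a power of two, we can index the list by $\mathbb F_q$. Let $\sigma$ run through the $q^4$ polynomials of degree at most three over $\mathbb F_q$. For $i\in\mathbb F_q$, let $U_i$ be the entry with index $\sigma(i)$. The $U_i$ are uniform on the list and four-wise independent, and they have mean zero. Define $V_\sigma$ by stacking them vertically. Property 1 is then immediate.

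Split $Z$ into $N\times N$ blocks and put $\Theta=\sum_iZ_{ii}$. With $\xi$ from (5), we have $\|D(\xi)\|_F^2\le\|\Theta\|_F^2\le q\|Z\|_F^2$. Moreover,

$$
V_\sigma^TZV_\sigma-\Phi(\Theta)=\sum_i\big(U_i^TZ_{ii}U_i-\Phi(Z_{ii})\big)+\sum_{\{i,j\},\,i\ne j}\big(U_i^TZ_{ij}U_j+U_j^TZ_{ji}U_i\big).
$$

All summands are centered, and they are pairwise orthogonal in $L^2$. Indeed, two summands of the first sum are independent. For any other pair, the inner product involves at most four of the $U_i$ and is linear in one of them.

The right-hand side therefore has second moment at most $2\|Z\|_F^2$. By (5), the mean squared error in property 2 is at most $(2+9q/k^2)\|Z\|_F^2\le(7q/k)\|Z\|_F^2$. ∎

### 5.2 Eigenvalues in well separated clusters

The next lemma shows that many failing blocks $K(t)$ cannot be repaired cheaply, even with the help of distant eigenvalues. It requires no bound on the spectral norm of the perturbation.

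**Lemma 5.2 (Counting failing blocks).** *Let $h,\Lambda\ge4$. Let $K=\bigoplus_aK(t_a)$ with real $t_a$, and let $H$ be symmetric with all eigenvalues of modulus at least $\Lambda$. Suppose that $X=(K\oplus H)+Y$ has only real eigenvalues. Let $n_1$ and $n_2$ be the sizes of $K$ and $X$, let $Y_{11}$ be the leading $n_1\times n_1$ block of $Y$, and put*

$$
e_1=\sqrt{n_1}\,\|Y_{11}\|_F,\qquad e_2=\sqrt{n_2}\,\big(\|Y\|_F+\|K\|_F\big).
$$

*Then*

$$
\#\{a:|t_a|\le\tfrac12\}\lesssim\frac{\|K\|_F^2}{h}+he_1+\frac{h^2e_2}{\sqrt\Lambda}.
$$

*Proof.* Put $f(z)=\det(X-zI)/\det((K\oplus H)-zI)$ and $v=\log|f|$.

*Step 1: A Jensen formula.* The rational function $f$ satisfies $f(\infty)=1$ and has no zeros in the half-plane $\operatorname{Im}z>1$. Its poles there are the points $\mathrm i(1+\beta_a)$, where $t_a^2<3$ and $\beta_a=\sqrt{4-t_a^2}-1\in(0,1]$. Removing them by Blaschke factors and applying the Poisson formula gives, for $\eta\ge2$,

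$$
v(\mathrm i+\mathrm i\eta)=\frac1\pi\int_{\mathbb R}\frac{\eta}{s^2+\eta^2}\,v(s+\mathrm i)\,ds+\sum_{t_a^2<3}\log\frac{\eta+\beta_a}{\eta-\beta_a}.
$$

A pole at the boundary point $\mathrm i$ is harmless, because its logarithmic singularity is integrable.

We compare $\eta=2$ with $\eta=h$. For $0<\beta\le1$, the power series of the logarithm gives

$$
2\log\frac{2+\beta}{2-\beta}-h\log\frac{h+\beta}{h-\beta}\ge\frac23\beta^3\Big(\frac14-\frac1{h^2}\Big)\ge\frac{\beta^3}8 .
$$

Since $|t_a|\le\frac12$ implies $\beta_a>0.9$, we obtain

$$
\#\{a:|t_a|\le\tfrac12\}\lesssim2v(3\mathrm i)+\int_{\mathbb R}w(s)\,v(s+\mathrm i)\,ds-h\,v(\mathrm i+\mathrm ih), \tag{6}
$$

where

$$
w(s)=\frac1\pi\Big(\frac{h^2}{s^2+h^2}-\frac4{s^2+4}\Big)=\frac{s^2(h^2-4)}{\pi(s^2+h^2)(s^2+4)} .
$$

Note that $0\le w(s)\le\min(s^2,h^2/s^2)$ and $\int w=h-2$.

*Step 2: The first two terms in (6).* Let $G_1=(K-zI)^{-1}$ and $G_2=(H-zI)^{-1}$. Then $f(z)=\det(I+Y(G_1\oplus G_2))$, and conjugation by $I\oplus\Lambda^{-1/2}I$ gives

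$$
f(z)=\det\left(I+\begin{pmatrix}Y_{11}G_1&\Lambda^{1/2}Y_{12}G_2\\\Lambda^{-1/2}Y_{21}G_1&Y_{22}G_2\end{pmatrix}\right).
$$

For any matrix $B$, the number $\log|\det(I+B)|$ is at most the nuclear norm of $B$. Estimating the four blocks separately, we find

$$
v(z)\le\big(e_1+\Lambda^{-1/2}e_2\big)\|G_1\|+2\Lambda^{1/2}e_2\|G_2\|. \tag{7}
$$

To bound $G_1$, we use

$$
(K(t)-zI)^{-1}=\frac{K(t)+zI}{t^2-4-z^2}.
$$

At $z=s+\mathrm i$, the numerator has norm at most $|t|+|s|+3$. The denominator has modulus at least $2|s|$, and at least $t^2/2$ if $|t|>2|s|+4$. Hence $\|G_1\|\lesssim1+1/|s|$. On the same line we have $\|G_2\|\le1$, and $\|G_2\|\le2/\Lambda$ for $|s|\le\Lambda/2$. The bounds on $w$ yield

$$
\int w\,\|G_1\|\,ds\lesssim h,\qquad\int w\,\|G_2\|\,ds\lesssim\frac{h^2}{\Lambda}.
$$

At $z=3\mathrm i$ we have $\|G_1\|\lesssim1$ and $\|G_2\|\le1/\Lambda$. By (7), the sum of the first two terms in (6) is thus $\lesssim he_1+h^2e_2/\sqrt\Lambda$.

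*Step 3: The last term in (6).* Following [11], we compare $X$ with the symmetric matrix $H_0=0\oplus H$. Choose an orthonormal basis in which $X$ is upper triangular with diagonal $(x_j)$. The entries on and below the diagonal show that, in this basis,

$$
\|X-H_0\|_F^2\ge\tfrac12\|\operatorname{diag}(x_j)-H_0\|_F^2 .
$$

By the Hoffman–Wielandt inequality [10], the eigenvalues $\lambda_j$ of $H_0$ can be numbered so that $\sum_j(x_j-\lambda_j)^2\le2\|X-H_0\|_F^2$. In particular, $\sum_j|x_j-\lambda_j|\le\sqrt2\,e_2$.

Let $z=\mathrm i+\mathrm ih$. The function $\psi(u)=\log|u-z|$ is even on $\mathbb R$, and $0\le\psi'(u)\le u^{-1/2}$ for $u>0$. If $\lambda_j=0$, then $\psi(\lambda_j)\le\psi(x_j)$. Otherwise $|\lambda_j|\ge\Lambda$, and

$$
\psi(\lambda_j)-\psi(x_j)\le2\Big(\sqrt{|\lambda_j|}-\sqrt{|x_j|}\Big)_+\le\frac{2|x_j-\lambda_j|}{\sqrt\Lambda}.
$$

Finally, $|\det(K(t)-zI)|=|z|^2+t^2-4\le|z|^2e^{t^2/h^2}$. Together these estimates give

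$$
-v(\mathrm i+\mathrm ih)\le\sum_a\frac{t_a^2}{h^2}+\sum_j\big(\psi(\lambda_j)-\psi(x_j)\big)\le\frac{\|K\|_F^2}{h^2}+\frac{3e_2}{\sqrt\Lambda}.
$$

Inserting this and Step 2 into (6) proves the lemma. ∎

For the opposite direction, a standard decoupling argument suffices.

**Lemma 5.3 (Decoupling).** *Let $\mathcal D=\bigoplus_{j=1}^JjI$, with blocks of arbitrary sizes. Suppose that $\|Y\|\le\alpha$, that all diagonal blocks of $Y$ have real spectrum, and that $\Lambda\ge2J\alpha>0$. Then there is a matrix $X$ with*

$$
\operatorname{spec}X\subset[\Lambda/2,\,2J\Lambda],\qquad\|X-(\Lambda\mathcal D+Y)\|\le8J\alpha^2/\Lambda .
$$

*Proof.* Split $Y=Y_{\rm d}+Y_{\rm o}$ into its block diagonal part and the rest, so that $\|Y_{\rm d}\|\le\alpha$ and $\|Y_{\rm o}\|\le2\alpha$. Define $B_{jj}=0$ and $B_{ij}=Y_{ij}/(\Lambda(i-j))$ for $i\ne j$. Then $\Lambda(\mathcal DB-B\mathcal D)=Y_{\rm o}$ and $\|B\|\le J\alpha/\Lambda\le\frac12$.

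The matrix $X=(I+B)^{-1}(\Lambda\mathcal D+Y_{\rm d})(I+B)$ has the required spectrum, and

$$
X-(\Lambda\mathcal D+Y)=(I+B)^{-1}(Y_{\rm d}B-BY_{\rm d}-BY_{\rm o})
$$

has norm at most $8\alpha\|B\|$. ∎

### 5.3 The reduction

By a *formula* we mean a conjunction of clauses, each with three literals on distinct variables, in which every variable occurs exactly five times. We use the following result [7, Proposition 2.1.2].

> There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a fraction $\gamma$ of the clauses.

We call formulas of the second kind *far from satisfiable*.

**Theorem 5.4 (A dimension-free gap).** *There is an absolute integer constant $C\ge1$ with the following property. From an integer $g\ge2$ and a formula with $\nu$ variables one can compute, in time polynomial in $\nu$ and $g$, an invertible integer matrix $T$ and a rational number $\delta>0$ such that*

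$$
\|T\|\le g^C,\qquad\|T\|_F^2\le g^C\delta,
$$

*and the following statements hold.*

1. *If the formula is satisfiable, some $X$ with $\operatorname{spec}X\subset(0,g^C]$ satisfies $\|X-T\|_F^2\le\delta$.*
2. *If the formula is far from satisfiable, every $X$ with real spectrum satisfies $\|X-T\|_F^2>g\delta$.*

*Proof.* We use the parameters

$$
s_0=C_1g,\qquad h=C_2g^3,\qquad k=C_3g^9,\qquad\Lambda=g^{C_4},
$$

where $C_1,\dots,C_4$ are sufficiently large absolute integers, chosen in this order. Let $d$, $q$, $N$ and $V_\sigma$ be given by Lemma 5.1 for $\nu$ and $k$.

*Step 1: Affine forms.* We define affine functions $t$ on $\mathbb R^\nu$, which we call forms. Each variable $u$ contributes the two forms $12(\xi_u+1)$ and $12(\xi_u+2)$. Each clause contributes twelve times the sum of its literals, where a literal is read as $\xi_u$ or $1-\xi_u$. At a satisfying assignment $\xi\in\{0,1\}^\nu$, all forms take values in $\mathcal A=\{12,24,36\}$.

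Call a form *bad at $\xi$* if $\operatorname{dist}(t(\xi),\mathcal A)\ge3$. If the formula is far from satisfiable, then

$$
\text{at least }\gamma\nu/3\text{ forms are bad at each }\xi\in\mathbb R^\nu. \tag{8}
$$

To see this, round each $\xi_u$ to the nearer of $0$ and $1$. If neither form of $u$ is bad, the rounding error is less than $\frac14$. If this holds for all three variables of a violated clause, the form of that clause is less than $9$ and hence bad. So each of the at least $5\gamma\nu/3$ violated clauses can be charged to a bad form, and no form is charged more than five times.

Each form shares a variable with at most 18 others. Greedy coloring splits the forms into at most 19 classes, within which they depend on disjoint sets of variables. Write the vector of forms in class $\iota$ as $P_\iota\xi+b_\iota$, and let $Q_\iota$ be the zero-one matrix with the same support as $P_\iota$. These matrices have at most $\nu$ rows and norm $\lesssim1$. Disjointness gives

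$$
P_\iota\operatorname{diag}(\xi)Q_\iota^T=\operatorname{diag}(P_\iota\xi).
$$

*Step 2: Tests.* A *shift* is an integer $s$ with $|s|\le s_0$ and $\operatorname{dist}(s,\mathcal A)\ge2$. A *test* is a tuple $j=(\iota,s,\sigma,\omega)$ consisting of a class, a shift, an index from Lemma 5.1 and a sign $\omega=\pm1$. With $E=I_{d/2}\otimes\operatorname{diag}(1,-1)$ and $K_0=I_{d/2}\otimes K(0)$, define

$$
F_j=\omega\big(\operatorname{diag}(b_\iota-s\mathbf 1)\otimes E+I\otimes K_0\big),\qquad
L_j=\omega(P_\iota\otimes E)V_\sigma^T,\qquad
B_j=V_\sigma(Q_\iota\otimes I_d)^T .
$$

Let $K_{\iota,s}(\xi)$ be the direct sum, over all forms $t$ in class $\iota$, of $d/2$ copies of $K(t(\xi)-s)$. For every $\xi$ and every matrix $Z'$ of size $qN\times qN$,

$$
F_j+L_jZ'B_j=\omega K_{\iota,s}(\xi)+\omega(P_\iota\otimes E)\big(V_\sigma^TZ'V_\sigma-D(\xi)\big)(Q_\iota\otimes I_d)^T. \tag{9}
$$

*Step 3: The matrix $T$.* Number the tests $2,\dots,J-1$. We use block matrices in which block $j$ has the size of $F_j$, and in which two further blocks $1$ and $J$ have size $qN$. Stack the $L_j$ vertically to form $L$ and the $B_j$ horizontally to form $B$. Tests with opposite signs cancel, so $BL=0$. Grouping all tests into one middle block, we therefore have

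$$
S=\begin{pmatrix}I&0&0\\-L&I&0\\0&B&I\end{pmatrix},\qquad
S^{-1}=\begin{pmatrix}I&0&0\\L&I&0\\0&-B&I\end{pmatrix}.
$$

With $F=0\oplus F_2\oplus\dots\oplus F_{J-1}\oplus0$ and $\mathcal D=\bigoplus_{j=1}^JjI$, set

$$
T=S(\Lambda\mathcal D+F)S^{-1},\qquad\delta=4N/q .
$$

The numbers $q$, $J$, $\|F\|$, $\|S\|$ and $\|S^{-1}\|$ are $g^{O(1)}$, and $T$ has size $g^{O(1)}N$. These exponents, and those written as $O(1)$ in Steps 4 and 5, do not depend on $C_4$.

For every matrix $Z$ of the size of $T$ and every test $j$,

$$
(S^{-1}ZS)_{jj}=L_jZ_{1J}B_j+L_jZ_{1j}+Z_{jJ}B_j+Z_{jj}. \tag{10}
$$

Thus the block $Z_{1J}$ acts on all tests at once, while each of the other blocks in (10) acts on only one test.

*Step 4: Satisfiable formulas.* Let $\xi$ be a satisfying assignment. Let $Z$ have the single nonzero block $Z_{1J}=q^{-1}I_q\otimes D(\xi)$, so that $\|Z\|_F^2\le N/q$. The matrix $Y=F+S^{-1}ZS$ has norm $g^{O(1)}$.

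The first and last diagonal blocks of $Y$ vanish, because $S_{J1}=(S^{-1})_{J1}=0$. By (9), (10) and Lemma 5.1, the other diagonal blocks equal $\pm K_{\iota,s}(\xi)$. They have real spectrum, since $|t(\xi)-s|\ge2$ for all forms and shifts.

For large $C_4$, Lemma 5.3 applies and yields a matrix $X'$. Then $X=SX'S^{-1}$ has its spectrum in $[\Lambda/2,2J\Lambda]$, and

$$
\|X-T\|_F\le\|Z\|_F+\|S(X'-\Lambda\mathcal D-Y)S^{-1}\|_F
\le\sqrt{N/q}+\frac{g^{O(1)}\sqrt N}{\Lambda}\le\sqrt\delta .
$$

*Step 5: Formulas that are far from satisfiable.* Suppose that $X=T+Z$ has real spectrum and $\|Z\|_F^2\le g\delta=4gN/q$. Apply Lemma 5.1 to $Z_{1J}$. The resulting vector satisfies $\|\xi\|^2\le4g\nu$, and hence $\sum_tt(\xi)^2\lesssim g\nu$.

For large $C_1$, at most $\gamma\nu/6$ forms have $|t(\xi)|>s_0$. By (8), at least $\gamma\nu/6$ bad forms remain, and the value of each is within $\frac12$ of a shift. There are $\lesssim g$ pairs $(\iota,s)$. For one of them, the matrix $K=K_{\iota,s}(\xi)=\bigoplus_aK(t_a)$ therefore satisfies

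$$
\#\{a:|t_a|\le\tfrac12\}\gtrsim N/g,\qquad\|K\|_F^2\lesssim g^2N. \tag{11}
$$

Consider the $q^4$ tests $j=(\iota,s,\sigma,+1)$ for this pair. We have $\|L_j\|^2,\|B_j\|^2\lesssim q$, and the blocks $Z_{1j}$, $Z_{jJ}$, $Z_{jj}$ are different for different $\sigma$. Hence (9), (10) and Lemma 5.1 give

$$
\mathbb E_\sigma\big\|(F+S^{-1}ZS)_{jj}-K\big\|_F^2\lesssim\Big(\frac qk+\frac q{q^4}\Big)\|Z\|_F^2\lesssim\frac{gN}k .
$$

Fix a test $j$ for which the error is at most this average. The matrix

$$
S^{-1}XS-j\Lambda I=\Lambda(\mathcal D-jI)+F+S^{-1}ZS
$$

has real spectrum. After moving block $j$ to the front, it has the form $(K\oplus H)+Y$ of Lemma 5.2, with $H=\bigoplus_{i\ne j}(i-j)\Lambda I$. Since $K$ has size at most $N$, we have $e_1\lesssim N\sqrt{g/k}$ and $e_2\le g^{O(1)}N$. Combining Lemma 5.2 with (11) and multiplying by $g/N$, we get

$$
1\lesssim\frac{g^3}h+\frac{hg^{3/2}}{\sqrt k}+\frac{g^{O(1)}}{\sqrt\Lambda}
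=\frac1{C_2}+\frac{C_2}{\sqrt{C_3}}+g^{O(1)-C_4/2}.
$$

The constant in $\lesssim$ does not depend on $C_2$, $C_3$ or $C_4$. Choosing these successively large gives a contradiction.

*Step 6: Size bounds.* The matrix $T$ has integer entries, and it is invertible once $\Lambda>\|F\|$. With $C_4$ now fixed, the numbers $\|T\|$, $2J\Lambda$ and $\|T\|_F^2/\delta$ are all $g^{O(1)}$. This determines $C$. All steps of the construction take polynomial time. ∎

**Corollary 5.5 (Nearest matrix with real eigenvalues).** *There is an absolute constant $c_0>0$ such that it is NP-hard to compute the Frobenius distance from an integer matrix $T$ to the real matrices with real spectrum up to an additive error $c_0\|T\|_F$.*

*Proof.* For $g=4$, the distances in the two cases of Theorem 5.4 differ by at least $\sqrt\delta\ge2^{-C}\|T\|_F$. ∎

## 6 Hardness of learning the noise weight

We now turn $T$ into a training set. To keep the correlation below $\rho$, we add a noise component that no affine map can remove. Its contribution to the risk is proportional to $\|T\|_F^2$, which is why the gap had to be measured against this norm.

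**Theorem 6.1 (Approximation barrier).** *There is an absolute constant $c>0$ such that the following problem is NP-hard for every fixed $\rho\in(0,1)$. Given a $\rho$-instance with $A=I$ and a rational number $a>0$, distinguish between*

$$
\mathcal R_{{\rm Tikh}(\Omega)}\le a\qquad\text{and}\qquad\mathcal R_{{\rm Quad}(\Omega)}>(1-\rho^2)^{-c}\,a .
$$

*In particular, unless P = NP, no polynomial-time algorithm returns, for every $\rho$-instance, parameters of weighted Tikhonov or quadratic regularization with risk at most $(1-\rho^2)^{-c}\,\mathcal R_{{\rm Tikh}(\Omega)}$.*

*Proof.* Put $r=\rho^2/(1-\rho^2)$, so that $1+r=(1-\rho^2)^{-1}$. Apply Theorem 5.4 with $g=\max(2,\lceil r^{1/C}\rceil)$, and let $n$ be the size of $T$. Fix a rational $\kappa>0$ with $1/r<\kappa^2\le2/r$. Then $\rho_0=(1+\kappa^2)^{-1/2}<\rho$.

Let $(y,u)\in\mathbb R^n\times\mathbb R^n$ be uniformly distributed on the $4n$ signed coordinate vectors of $\mathbb R^{2n}$. For a small rational $\tau>0$, set

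$$
\varepsilon=\tau T(y+\kappa u),\qquad x^\dagger=y-\varepsilon .
$$

This defines $4n$ rational training pairs, and all means vanish.

We first check (3). For this purpose we may multiply all covariances by $2n$, so that $(y,u)$ has covariance $I$. Then $\Sigma_\varepsilon=\tau^2(1+\kappa^2)TT^T$ is invertible, and

$$
\vartheta:=\|\Sigma_\varepsilon\|^{1/2}\le\tau\sqrt{1+\kappa^2}\,g^C .
$$

For $\vartheta<1$, the triangle inequality in $L^2$ gives $\Sigma_{x^\dagger}\succcurlyeq(1-\vartheta)^2I$. Moreover, $\operatorname{Cov}(\varepsilon,x^\dagger)=\tau T-\Sigma_\varepsilon$ and $\|\Sigma_\varepsilon^{-1/2}\tau T\|=\rho_0$. The correlation is therefore at most $(\rho_0+\vartheta)/(1-\vartheta)$. We fix $\tau\le g^{-C}$, depending only on $\rho$, so small that this is at most $\rho$.

Next we compute the risk. The optimal offset is zero. Writing $W=I-\tau X$, we have $Wy-x^\dagger=\tau(T-X)y+\tau\kappa Tu$, and hence

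$$
\mathcal R(W,0)=\frac{\tau^2}{2n}\Big(\|X-T\|_F^2+\kappa^2\|T\|_F^2\Big).
$$

Let $a=\frac{\tau^2}{2n}(\delta+\kappa^2\|T\|_F^2)$.

If the formula is satisfiable, the matrix $X$ from Theorem 5.4 gives $\operatorname{spec}W\subset[0,1]$. By Theorem 3.2, $\mathcal R_{{\rm Tikh}(\Omega)}\le a$.

Now let the formula be far from satisfiable. Every $W$ of weighted quadratic regularization has real spectrum, and so does the corresponding $X$. Theorem 5.4 yields

$$
\frac{\mathcal R_{{\rm Quad}(\Omega)}}{a}\ge\frac{g\delta+\kappa^2\|T\|_F^2}{\delta+\kappa^2\|T\|_F^2}\ge1+\frac{(g-1)\,r}{r+2g^C}. \tag{12}
$$

Put $\theta=\frac12(1+2^{C+1})^{-1}$. If $r\le1$, then $g=2$ and the right-hand side of (12) is at least $1+\theta r$. If $r>1$, then $g^C\le2^Cr$ and $g-1\ge\frac12r^{1/C}$, so it is at least $1+\theta r^{1/C}$. Since $(1+r)^{1/C}-1\le\min(r,r^{1/C})$, Bernoulli's inequality gives, in both cases,

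$$
\frac{\mathcal R_{{\rm Quad}(\Omega)}}{a}\ge1+\theta\big((1+r)^{1/C}-1\big)\ge(1+r)^{\theta/C}=(1-\rho^2)^{-\theta/C}.
$$

The first assertion follows with $c=\theta/(2C)$. An algorithm as in the second assertion would distinguish the two cases, because the risk of its output can be evaluated exactly. ∎

## 7 Discussion

Let $\alpha(\rho)$ be the infimum of the approximation ratios for (1) that can be guaranteed in polynomial time on all $\rho$-instances. If P ≠ NP, Theorems 4.1 and 6.1 give

$$
(1-\rho^2)^{-c}\le\alpha(\rho)\le(1-\rho^2)^{-1}\qquad\text{for all }\rho\in(0,1).
$$

For weak correlation, the best guaranteed relative excess risk is thus of exact order $\rho^2$. Formula (2) attains this order without using the cross covariance.

The difficulty arises only when a learned weight is combined with a variational lower level problem. For $\Omega=I$ we have $W=PA^T$ with $P=(A^TA+M)^{-1}$, and by Lemma 3.1 the risk is a convex quadratic function of $P$. Taking closures of the admissible sets, we obtain the following picture for the six methods of [4] under correlated noise.

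| Method | Without noise weight | With learned noise weight |
|---|---|---|
| Lavrentiev | least squares in $P$ | least squares in $W$ |
| Quadratic | convex, over $P\succcurlyeq0$ | NP-hard within $(1-\rho^2)^{-c}$ |
| Tikhonov | convex, over $0\preccurlyeq P\preccurlyeq(A^TA)^{-1}$ | NP-hard within $(1-\rho^2)^{-c}$ |

Three points delimit the scope of the lower bound.

- It is not caused by a lack of data. The risks depend only on means and covariances, so it also holds for a jointly Gaussian pair $(x^\dagger,\varepsilon)$ whose covariance is given exactly.
- It concerns algorithms that return a Tikhonov or quadratic functional. If any affine map is acceptable, $W^*$ is optimal and easy to compute.
- It is a worst-case statement. It does not assert that training sets drawn with independent signal and noise are typically hard.

## 8 Conclusion

The explicit solution for the optimal noise weight and regularizer has no efficiently computable extension to correlated noise, unless P = NP. For every fixed correlation bound $\rho\in(0,1)$, a polynomial-time method can improve the worst-case guarantee $(1-\rho^2)^{-1}$ of the uncorrelated formula by at most a constant factor in the exponent.

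Our constant $c$ is small. It depends on the gap in the PCP theorem and on a spectral gap, and we have not computed it. The optimal exponent remains open, in particular whether it tends to one as $\rho\to1$. It would also be useful to identify natural models of correlated noise, such as quantization, for which (1) stays tractable.
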